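# A Data-Rate Theorem for State Estimation over Multi-Terminal Networks with Long Packets and Acknowledged Channel States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when independent unstable Gauss–Markov sources can be estimated with bounded mean square error over a shared unreliable network. The network has finite alphabets and arbitrary topology, noise, and interference. Its behavior is governed by a finite Markov state, which every node learns by the end of each slot, and the nodes share randomness. We show that the problem reduces to Shannon capacity. For every alternative law of the state, the entropies of the sources, discounted by half the divergence of that law from the true one, must lie in the capacity region of the network under that law. This condition is necessary at every packet length. With an arbitrarily small margin, it is sufficient when the packet length and the numbers of unstable modes are proportionally large. We evaluate it for a two-monitor erasure broadcast channel with private sources, and for an additive erasure multi-access channel without coordination. We also consider broadcasting to $M$ monitors with independent, equally likely erasures, when the sources have the same unstable spectrum and the loss probability is subcritical. In the same long-packet regime, the critical rate exceeds the Shannon requirement by only $\Theta(1/M)$.

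## I. Introduction

An unstable process produces information continually, and a remote monitor can track it only if the channel keeps pace. When the channel is unreliable, keeping pace on average is not enough. The estimation error grows exponentially during a bad period, so periods of exponentially small probability can make the mean square error (MSE) diverge. For a single link, data-rate theorems quantify this effect.

When several sources share a network, the question is harder. Soleymani and Gündüz [1] studied state estimation over packet-erasure broadcast and multi-access channels with acknowledgments and Markov error rates. They left two settings open: broadcasting private information to different monitors, and multiple access without coordination. Their packets carry real numbers. Once packets are finite, the sources compete for bits, and a packet overheard by one monitor becomes a coding opportunity for another. It is then no longer evident whether any policy keeps the errors bounded.

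We answer this question for long packets, in a model that contains both settings and arbitrary multi-hop networks. Our criterion is boundedness of the MSE. We do not address the finite-horizon cost tradeoff of [1], and we do not use its theorems.

### A. Related Work

Earlier studies fall into four groups. The first assumes packets of unlimited precision. The critical loss probability of Kalman filtering was studied in [2], and a cut condition for one source over a network of erasure links was obtained in [3]. The model of [1] also belongs to this group.

The second group concerns one finite-rate link. The mean-square data-rate theorem was proved for a constant rate in [4], and for scalar sources with independent or Markov rates in [5]–[7]. For vector sources, [5] and [6] give necessary conditions and sufficient conditions that agree in special cases. The regime in which many scalar processes share a long packet was solved in [8]. For a general noisy link, the relevant quantity is the anytime capacity [9], which can be smaller than the Shannon capacity and is seldom known [10].

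The third group concerns several sources. Deterministic networks are treated in [11], worst-case estimation over a multi-access channel is related to zero-error capacity in [12], and sufficient conditions for Gaussian broadcast and multi-access channels appear in [13].

The fourth group determines Shannon capacity regions of erasure broadcast channels with feedback. These include two receivers [14], three receivers and symmetric channels [15], [16], and two receivers with a time-varying state [17], [18]. These results describe typical channel behavior, and do not by themselves control the MSE of an unstable source.

### B. Contributions and Outline

Theorem 1 connects the second and fourth groups. It applies to independent sources and to any finite-alphabet network with an acknowledged Markov state and shared randomness. For long packets and proportionally many modes, it characterizes bounded-MSE estimation up to the boundary of the feasible region. It requires neither a tight cut-set bound nor knowledge of the structure of good codes. To our knowledge, it is the first such characterization for multi-source networks with random losses. Corollaries 1 and 2 evaluate it for finite-packet versions of the two settings left open in [1]. Theorem 2 treats any number of monitors under independent, identically distributed (i.i.d.) erasures.

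The main obstacle is that a capacity-achieving code is designed for one channel law, whereas a rare event can change the empirical law on any time scale. We divide each packet into lanes that work on different time scales. On every state path, most lanes see a nearly stationary channel most of the time.

Several ingredients come from earlier work. The change of measure is of sphere-packing type [10]. Reusing a joint source–channel scheme as a channel code is an argument found in [19]. The choice of scales follows the regularity lemma for words [20], and training on an individual state sequence appears in [21]. We also use tree codes [22] and an adaptive quantizer of the type in [4].

Section II formulates the problem. Section III states the results, and Section IV derives them. Section V gives an example, and Section VI concludes. Auxiliary lemmas are in the Appendix.

### C. Preliminaries

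Logarithms are natural, $[x]^+=\max\{x,0\}$, and $\mathbf x_{0:k}=(x_0,\dots,x_k)$. Mutual information is $\mathsf I$, and differential entropy is $\mathsf H$. The spectral radius of a matrix is $\mathrm{sr}[\cdot]$. Distances between probability vectors are Euclidean. The *type* of a set of slots is the empirical law of the state transitions in those slots.

## II. Problem Statement

### A. State Estimation over a General Network

The network has a finite set of nodes. Its state $s_k$ is an exogenous, stationary, irreducible Markov chain on a finite set $\mathcal S$, with transition probabilities $P(s'|s)$. In slot $k$, node $i$ sends a packet $u_{i,k}$ and receives a packet $z_{i,k+1}$. Each packet consists of $n$ symbols from a finite alphabet. Given the inputs of all nodes and the pair $(s_k,s_{k+1})$, the $n$ coordinates pass independently through a fixed memoryless law $\mathsf W(z|u,s_k,s_{k+1})$. Any relay or feedback links are part of $\mathsf W$.

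The sources $j\in\mathcal M=\{1,\dots,M\}$ satisfy

$$x_{j,k+1}=A_jx_{j,k}+w_{j,k},\qquad y_{j,k}=C_jx_{j,k}+v_{j,k},$$

with $(A_j,C_j)$ detectable. The initial states and white noises are zero-mean Gaussian with fixed positive definite covariances. They are independent of each other and of the network. Source $j$ is observed at one node, its encoder. It must be estimated at one or more other nodes, its monitors. A node may serve several sources.

The information set $\mathcal I_{i,k}$ of node $i$ at time $k$ contains its source observations and received packets up to time $k$, the states $\mathbf s_{0:k}$, and an independent random variable shared by all nodes. Its packet $u_{i,k}$ and its estimates $\hat x_{i,j,k}$ are measurable functions of $\mathcal I_{i,k}$. The sources are *trackable* if some policy achieves

$$\sup_k \mathsf E\|x_{j,k}-\hat x_{i,j,k}\|^2<\infty$$

for every source $j$ and each of its monitors $i$.

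### B. Broadcast and Multi-Access Channels

In two special cases, the pair $(s_k,s_{k+1})$ determines success indicators $\gamma_{j,k}\in\{0,1\}$, and the input alphabets have size $e^R$. We write $\gamma_J=\max_{j\in J}\gamma_j$.

In the *private broadcast channel*, one encoder observes all sources, and monitor $j$ estimates source $j$. That monitor receives the packet if $\gamma_{j,k}=1$, and an erasure otherwise.

In the *additive multi-access channel*, each source has its own encoder, and one monitor receives $\sum_j\gamma_{j,k}u_{j,k}$ over a finite field. The encoders hear only the state, so they cannot exchange observations.

For example, suppose that the vector of error rates $\lambda_k$ is a finite irreducible Markov chain known before transmission. Then $s_k=(\lambda_k,\gamma_{k-1})$ gives the loss process of [1], with acknowledgments heard by all nodes.

## III. Main Results

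We first define the three objects that enter the characterization.

**Definition 1 (Entropy profile).** The profile of source $j$ at packet length $n$ is

$$h_j(\tau)=\frac1n\sum_{a}\big[\log|a|-\tau\big]^+,\qquad \tau\in\mathbb R,$$

where $a$ ranges over the eigenvalues of $A_j$ with $|a|\ge1$, counted with multiplicity. We write $h=(h_1,\dots,h_M)$.

For $\tau\ge0$, $h_j(\tau)$ is the topological entropy of $e^{-\tau}A_j$ per packet symbol. Grouping equal moduli into classes $c\in\mathcal K_j$ gives

$$h_j(\tau)=\sum_{c\in\mathcal K_j}d_c[\rho_c-\tau]^+,$$

where $A_j$ has $nd_c$ eigenvalues of modulus $e^{\rho_c}$. For instance, $n$ copies of a fixed plant have a profile independent of $n$. We allow arbitrary coupling and Jordan structure.

**Definition 2 (Tilt).** For a law $Q$ on $\{(s,s'):P(s'|s)>0\}$ with first marginal $Q(s)$, let

$$D(Q)=\sum_{s,s'}Q(s,s')\log\frac{Q(s,s')}{Q(s)P(s'|s)}.$$

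A *tilt* is such a law with equal marginals. The compact convex set of tilts is denoted by $\mathcal Q$.

The function $D$ is continuous, convex, and nonnegative.

**Definition 3 (Tilted capacity region).** Replace the state transitions by i.i.d. pairs $(s,s')\sim Q$, with $s$ revealed to all nodes before the slot and $s'$ after it. Replace the sources by independent uniform messages. Then $\mathcal C(Q)$ is the Shannon capacity region of this network, in nats per symbol. That is, it is the closure of the set of rate vectors attainable with arbitrarily small average error probability, using any packet length and any number of slots.

The following two theorems are the principal results.

**Theorem 1.** *Consider any network as in Section II-A.*

*(a) If sources with profile $h$ are trackable at some packet length, then*

$$h\big(\tfrac12D(Q)\big)\in\mathcal C(Q)\quad\text{for all }Q\in\mathcal Q.\tag{1}$$

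*(b) Suppose that, for some $\delta>0$,*

$$h\big(\tfrac12D(Q)-\delta\big)\in\mathcal C(Q)\quad\text{for all }Q\in\mathcal Q.\tag{2}$$

*Then there is $n_0$, depending only on the network, $h$, and $\delta$, such that all sources with profile $h$ at a packet length $n\ge n_0$ are trackable.*

*Proof:* See Section IV. ∎

**Theorem 2.** *Consider the private broadcast channel with erasures of probability $\lambda\in(0,1)$, independent across slots and monitors. Let every source have the same profile $h_1$, with $\rho=\max_c\rho_c>0$ and $\lambda e^{2\rho}<1$. Put*

$$T_M=\sum_{j=1}^M\frac1{1-\lambda^j}.$$

*There are constants $\kappa_1,\kappa_2>0$, depending only on $\lambda$ and $h_1$, such that the following hold for every $M$.*

*(a) Trackability at any packet length requires $R\ge h_1(0)T_M+\kappa_1/M$.*

*(b) If $R>h_1(0)T_M+\kappa_2/M$, then such sources are trackable for all sufficiently large $n$.*

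*Proof:* See Section IV. ∎

**Remark 1.** If a profile satisfies (1), then multiplying all state matrices by any $\theta\in(0,1)$ gives a profile that satisfies (2). Thus (1) is exact up to the boundary. At the true transition law, $D(Q)=0$, and (1) says that the entropy vector lies in the Shannon capacity region. The other tilts account for rare events. The network imitates $Q$ for $k$ slots with probability about $e^{-kD(Q)}$, so on that event the error may grow by about $e^{kD(Q)/2}$.

**Remark 2.** Part (a) of Theorem 1 remains true if the nodes know less about the state. In part (b), the restriction on $n$ cannot be removed. To see this, take a one-state network consisting of an erasure link with loss probability $\lambda$, and a scalar source with $\lambda a^2>1$. At $n=1$, condition (2) holds for a large enough alphabet, but the event that every packet is lost makes the MSE diverge.

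**Remark 3.** In Theorem 2, $h_1(0)T_M$ is the rate needed merely to carry the entropies of the sources [15], [16]. With many monitors, mean-square boundedness therefore costs a vanishing amount of additional *total* rate. Since $T_M=M+O(1)$, the total overhead caused by erasures is also bounded in $M$.

The next corollaries evaluate (1) for Markov losses.

**Corollary 1.** *Consider the private broadcast channel with $M=2$, and write $\bar j=3-j$. Condition (1) holds if and only if, for each $Q\in\mathcal Q$ and $j\in\{1,2\}$, there is $\alpha\in[0,1]^{\mathcal S}$ with*

$$h_j(D(Q)/2)\le R\,\mathsf E_Q[\alpha_s\gamma_j],\qquad h_{\bar j}(D(Q)/2)\le R\,\mathsf E_Q[(1-\alpha_s)\gamma_{\mathcal M}].\tag{3}$$

*If $h_j(\tau)=d_j[\rho_j-\tau]^+$ for both sources, this is equivalent to*

$$\max_{t\in[0,1]}\ \min_{\alpha\in[0,1]^{\mathcal S}}\ \mathrm{sr}\Big[P(s'|s)\,e^{tg_1+(1-t)g_2}\Big]\le1\quad\text{for }j=1,2,$$

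*where $g_1=2\rho_j-2R\alpha_s\gamma_j/d_j$ and $g_2=2\rho_{\bar j}-2R(1-\alpha_s)\gamma_{\mathcal M}/d_{\bar j}$.*

*Proof:* See Section IV. ∎

**Corollary 2.** *Consider the additive multi-access channel. For a nonempty $J\subseteq\mathcal M$, pool the eigenvalues of modulus at least one of the sources in $J$. Let $\Lambda_{J,m}$ be the product of the $m$ largest moduli in this pool. Condition (1) holds if and only if*

$$\Lambda_{J,m}^{2/m}\ \mathrm{sr}\Big[P(s'|s)\,e^{-2nR\gamma_J/m}\Big]\le1$$

*for every $J$ and every $m$ from one to the size of the pool.*

*Proof:* See Section IV. ∎

For one scalar source and $n=1$, Corollary 2 gives the threshold of [5]–[7] for an erasure link.

## IV. Derivation of Main Results

**Proof of Theorem 1.** Step 0 proves (a), and Steps 1–4 prove (b).

**Step 0: Necessity.** Fix a tracking policy and $Q\in\mathcal Q$, and put $\tau=D(Q)/2$. Run the policy with the state drawn from the stationary Markov chain with pair law $Q$. Conditional on the state path, this changes nothing.

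Take a source $j$ with $h_j(\tau)>0$ and one of its monitors $i$. Choose a real matrix $\Pi$ of full row rank $d$ such that $\Pi A_j=B\Pi$, where $B$ carries exactly the eigenvalues of modulus greater than $e^\tau$. The vector $\xi_k=\Pi x_{j,k}$ is independent of the state path and equals $B^k\xi_0$ plus independent noise. Hence

$$\mathsf H(\xi_k)\ge k\log|\det B|+\mathsf H(\xi_0).$$

Let $\mu_k=\mathsf E[\|\xi_k-\Pi\hat x_{i,j,k}\|^2\mid\mathbf s_{0:k}]$. The divergence between the tilted and true laws of $\mathbf s_{0:k}$ is $kD(Q)+O(1)$. Jensen's inequality and trackability give

$$\mathsf E_Q\log\mu_k\le\log\mathsf E_P\mu_k+kD(Q)+O(1)\le 2k\tau+O(1).$$

On each state path, the entropy of $\xi_k$ given $\mathcal I_{i,k}$ is at most $\frac d2\log(2\pi e\mu_k/d)$. Moreover, $\mathcal I_{i,k}$ depends on source $j$ only through $\mathbf y_{j,0:k}$. By data processing,

$$\mathsf I_Q(\mathbf y_{j,0:k};\mathcal I_{i,k}\mid\mathbf s_{0:k})\ge k\big(\log|\det B|-d\tau\big)-O(1)=knh_j(\tau)-O(1).\tag{4}$$

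We now build a code for the network of Definition 3. Give each message $j$ an independent random codebook, whose codewords consist of $N$ independent samples of $\mathbf y_{j,0:k}$. Run $N$ independent replicas of the tracking policy for $k$ steps, using these samples as observations. After averaging over the other codebooks, each monitor sees a memoryless channel from the codeword of message $j$. Its mutual information per replica is the left side of (4). By the random coding theorem and a union bound, all messages can be decoded at any rates below these informations as $N\to\infty$.

It remains to supply the replicas with Markov states. Draw their initial states independently from the marginal of $Q$, and proceed in $k$ rounds. Within a round, assign a slot with first component $s$ to the first unserved replica in state $s$, if there is one. That replica takes $s'$ as its next state. The round ends when all replicas have been served.

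The resulting state paths are independent and have the required Markov law. By the law of large numbers, each round takes $N+o(N)$ slots in probability. Truncating the code and fixing its shared randomness therefore gives rates $h(\tau)-O(1/k)$. Letting $k\to\infty$ proves (1).

**Step 1: A finite list of codes.** Assume (2). If there are no classes, the zero estimates suffice. Otherwise, set

$$\beta_c=\rho_c+\delta/8,\qquad \bar\rho=\max_c\rho_c+\delta.$$

Choose $\epsilon$ so that $1/\epsilon$ is an integer and $\epsilon(1+6\bar\rho)\le\delta/8$. Define the target rates

$$r_c(Q)=\big[\rho_c+\delta/2-D(Q)/2\big]^+,\qquad \bar r_j(Q)=\sum_{c\in\mathcal K_j}d_cr_c(Q).$$

Whenever $\bar r_j(Q)>0$, we have $\bar r_j(Q)<h_j(D(Q)/2-\delta)$.

For a code, consider the mutual information per symbol between message $j$ and the data of one of its monitors, given the states. By (2) and Fano's inequality, each $Q\in\mathcal Q$ has a code for which all these informations exceed the corresponding positive targets $\bar r_j(Q)$. Define the code arbitrarily on state sequences of probability zero.

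If the slots of this code have independent state pairs with laws $Q_1,Q_2,\dots$, the informations are multilinear in those laws. Hence there is $\zeta_Q>0$ with two properties:

- The strict inequalities hold, with a uniform margin, whenever every $Q_t$ is within $4\zeta_Q$ of $Q$.
- $|D(Q')-D(Q)|\le\epsilon$ whenever $Q'$ is within $4\zeta_Q$ of $Q$.

Cover $\mathcal Q$ by finitely many balls of radii $\zeta_Q$. Call their centers the *design laws*, and let $\zeta$ be the smallest radius. By repeating codes independently in time and in parallel, we can give them a common packet length $n_1$ and a common duration $\ell$. Take $\ell$ so large that a uniform margin remains after the informations are multiplied by $\ell/(\ell+1)$.

Fix a multiple $K$ of $1/\epsilon$ with $K\ge(\ell+1)/(\epsilon\zeta)^2$. Divide every packet into $K$ *lanes* of $\lfloor n/K\rfloor$ symbols. We will choose an integer $m_0\ge1/\epsilon$ next, and $n$ last.

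**Step 2: Coding in one window.** A *window* consists of $\ell+1$ consecutive blocks of $m\ge m_0$ slots in one lane. Let $\hat Q_0,\dots,\hat Q_\ell$ be the types of the blocks, and let their average $\hat Q$ be the type of the window. Call the window *regular* if $\|\hat Q_t-\hat Q\|\le\zeta$ for every $t$. At its end, all nodes know whether it was regular.

The two marginals of a block type differ by at most $1/m$ in each entry. By compactness, for large $m_0$, every block type is within $\zeta$ of $\mathcal Q$. The nodes use the first block only to observe $\hat Q_0$. They then select, by a fixed rule, a design law $Q$ within $2\zeta_Q$ of it. If the window is regular, then $\hat Q$ and all $\hat Q_t$ are within $4\zeta_Q$ of $Q$.

There are $m^\ell$ ways to pick one slot from each of the remaining blocks. A *bundle* runs the selected code once on each of these choices, with independent uniform messages and disjoint packet coordinates. This is causal, because the slots of each run are in increasing order. A bundle occupies $n_1m^{\ell-1}$ symbols in every slot, so the lane holds

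$$\big(1-o(1)\big)\frac{n}{Kn_1m^{\ell-1}}$$

bundles as $n\to\infty$.

Fix a regular state path. The empirical law of the state sequences seen by the runs of a bundle is *exactly* $\hat Q_1\otimes\dots\otimes\hat Q_\ell$. By Step 1, a bundle therefore gives each monitor of source $j$ more than $m^\ell n_1(\ell+1)\bar r_j(Q)$ nats of mutual information whenever $\bar r_j(Q)>0$.

Given the state path, the bundles are independent uses of one channel. Code across them with fresh random codebooks, whose entries are the messages of the individual runs. A source with nothing to send uses a single random codeword. The encoders need only $Q$, and the decoders use the state path. By the random coding theorem, the window carries, simultaneously for all $j$, any message of at most

$$\frac nK(\ell+1)m\,\bar r_j(Q)\quad\text{nats}.\tag{5}$$

The error probability tends to zero as $n\to\infty$. The convergence is uniform over the messages, by symmetry of the codebooks, and over the finitely many regular state paths.

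**Step 3: Coding on many time scales.** Let $m_l=m_0(\ell+1)^l$, and divide time into *frames* of $F=m_K$ slots. Lane $l\in\{1,\dots,K\}$ divides each frame into windows of length $m_l$.

Fix any state path in a frame. Let $E_l\in[0,1]$ be the average squared norm of the types of its consecutive blocks of length $m_l$. Let $f_l$ be the fraction of irregular windows in lane $l$. A window type is the mean of its block types, so $E_{l-1}-E_l$ is the mean squared deviation of the block types from their window types. Hence

$$E_{l-1}-E_l\ge \frac{f_l\,\zeta^2}{\ell+1},\qquad\text{and so}\qquad \sum_{l=1}^K f_l\le\frac{\ell+1}{\zeta^2}\le\epsilon^2K.$$

Call lane $l$ *good* if $f_l\le\epsilon$. On every state path, at least $(1-\epsilon)K$ lanes are good.

The good lanes are not known in advance, so we code across lanes. For class $c$, put

$$b_c=\left\lfloor\frac{nd_c\beta_c}{(1-4\epsilon)K\log2}\right\rfloor.$$

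At the start of the frame, the encoder holds a list of *code symbols* of $(1-\epsilon)Kb_c$ bits each. A Reed–Solomon code turns each code symbol into $K$ shares of $b_c$ bits, any $(1-\epsilon)K$ of which determine it. Such a code exists once $2^{b_c}\ge K$.

Lane $l$ sends the $l$th shares in order. In a window with design law $Q$, it sends the next

$$\nu_c=\big\lfloor(1-4\epsilon)m_l\,r_c(Q)/\beta_c\big\rfloor$$

shares of class $c$. This respects (5). If the window is irregular, the shares count as unsent, and we redefine $\nu_c=0$.

Let $N_{c,l}$ be the sum of $\nu_c$ over lane $l$. Let $N_c$ be the $(1-\epsilon)K$th largest of these sums. Then $N_c$ depends only on the states in the frame, and $N_c\le\bar N:=8F\bar\rho/\delta$. Each monitor recovers the first $N_c$ code symbols unless some regular window is decoded incorrectly. Given the states and the sources, these frame errors are independent across frames. Their probabilities are at most some $\eta_n$, where $\eta_n\to0$ for fixed $m_0$.

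We next bound the shortfall $F-N_c$. In a regular window, $D(Q)\le D(\hat Q)+\epsilon$, so

$$\beta_c(m_l-\nu_c)\le m_l\Big(\tfrac12D(\hat Q)-\tfrac38\delta+\tfrac12\epsilon+4\epsilon\bar\rho\Big)+\bar\rho.$$

In an irregular window, the same bound holds after adding $m_l\bar\rho$. Let $\Sigma_l$ be the sum of $m_lD(\hat Q)$ over the windows of lane $l$. By the choices of $\epsilon$ and $m_0$, every good lane satisfies

$$2\beta_c(F-N_{c,l})\le\Sigma_l-F\delta/2.$$

Since $N_c$ is at least the minimum of $N_{c,l}$ over the good lanes,

$$e^{2\beta_c(F-N_c)}\le e^{-F\delta/2}\sum_{l=1}^Ke^{\Sigma_l}.$$

Consider a path of $m$ transitions with a given initial state and type $\hat Q$. Its probability times $e^{mD(\hat Q)}$ equals its probability under the kernel $\hat Q(s'|s)$. Summing first within each type and then over types gives $\mathsf E\,e^{mD(\hat Q)}\le(m+1)^{|\mathcal S|^2}$. Applying this window by window yields

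$$\mathsf E\big[e^{2\beta_c(F-N_c)}\mid\text{earlier states}\big]\le e^{-F\delta/2}\sum_{l=1}^K(m_l+1)^{|\mathcal S|^2F/m_l}\le\frac12.\tag{6}$$

The last inequality holds for large $m_0$, because $K$ is already fixed. We now fix such an $m_0$.

**Step 4: Tracking.** Each encoder runs a Kalman filter. By detectability, the filter has bounded error covariance. Its estimate follows the dynamics $A_j$, driven by zero-mean Gaussian noise of bounded covariance. A real change of basis splits this estimate into a stable component, which the monitors estimate by zero, and one component for each class. It suffices to track the component $\xi_k$ of a class $c$. Its dimension is $nd_c$, and its spectral radius is $e^{\rho_c}<e^{\beta_c}$.

Apply the quantizer of Lemma 1, emitting one *data symbol* of $\lfloor(1-2\epsilon)(1-\epsilon)Kb_c\rfloor$ bits per slot. For large $n$, this alphabet has at least $2e^{nd_c\beta_c}$ elements, because $(1-2\epsilon)(1-\epsilon)>1-4\epsilon$. The tree code of Lemma 2 then produces one code symbol per slot.

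Let $p_f$ be the number of code symbols conveyed before frame $f$, with $p_0=0$. Load frame $f$ with the code symbols indexed by $p_f,\dots,fF-1$, followed by dummy symbols. Then $p_{f+1}=\min\{fF,p_f+N_c\}$, so all nodes can compute $p_f$ from the states. The backlog $q_f=fF-p_f$ satisfies

$$q_{f+1}=F+[q_f-N_c]^+.$$

By (6), $\mathsf E\,e^{2\beta_cq_{f+1}}\le e^{2\beta_cF}+\frac12\mathsf E\,e^{2\beta_cq_f}$. Hence

$$\sup_f\mathsf E\,e^{2\beta_cq_f}<\infty.\tag{7}$$

At a time $k\in[fF,(f+1)F)$, a monitor decodes its $p_f$ code symbols by minimum Hamming distance. Let $\Delta$ be the length of the suffix that starts at the first incorrect data symbol, with $\Delta=0$ if there is none.

Suppose that $\Delta=t\ge1$. The decoded and true codewords agree outside the last $t$ positions, and differ in more than $\epsilon t$ of them. Thus at least $\epsilon t/2$ of those symbols were received incorrectly. Among the at most $t$ frames that carried the last $t$ symbols, at least $\epsilon t/(2\bar N)$ were therefore in error. Consequently,

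$$\mathsf P(\Delta=t\mid\text{states, sources})\le2^t\eta_n^{\epsilon t/(2\bar N)}\le\big(2e^{2\bar\rho}\big)^{-t}$$

for large $n$. The last bound is trivially valid for $t=0$.

The first $p_f-\Delta$ data symbols are correct, and $p_f$ is independent of the sources. Lemma 1 now gives

$$\mathsf E\|\xi_k-\hat\xi_k\|^2\le\kappa\sum_{t\ge0}\big(2e^{2\bar\rho}\big)^{-t}\,\mathsf E\,e^{2\beta_c(k-p_f+t)}\le2\kappa\,e^{2\beta_cF}\,\mathsf E\,e^{2\beta_cq_f}.$$

This is bounded by (7). The constant $\kappa$ depends on the source matrices, but every requirement on $n$ depends only on the network, $h$, and $\delta$. ∎

**Proof of Theorem 2.** Take $s_{k+1}$ to be the set $G$ of monitors that receive packet $k$, and let $P_G$ be its law. For a tilt $Q$, let $Q_G$ be its marginal. By convexity, the relative entropy $D(Q_G\|P_G)$ is at most $D(Q)$, with equality for $Q=Q_G\otimes Q_G$. A code can always ignore the first component of the state pair.

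For (a), we use the outer bound of [15], [16]. It states that, for memoryless erasures with law $Q_G$, achievable rates satisfy

$$\sum_{j=1}^M\frac{r_j}{Q_G(G\cap\{1,\dots,j\}\neq\emptyset)}\le R.\tag{8}$$

Raise the erasure probability of monitor 1 by $x\in(0,1-\lambda)$, and keep all erasures independent. The resulting product tilt has $D(Q)\le x^2/(\lambda(1-\lambda))$. In (8), the first reciprocal increases by at least $x$, and none decreases. Put $d=\sum_{c\in\mathcal K_1}d_c$, which is a Lipschitz constant of $h_1$. Since $T_M+x\le2M/(1-\lambda)$, Theorem 1(a) gives

$$R\ge h_1(D(Q)/2)\,(T_M+x)\ge h_1(0)T_M+h_1(0)x-\frac{dMx^2}{\lambda(1-\lambda)^2}.$$

Taking $x$ to be a sufficiently small constant divided by $M$ proves (a).

For (b), fix $\delta_0>0$ with $D_0:=2\rho+2\delta_0<\log(1/\lambda)$. If $D(Q)>D_0$, the rate vector in (2) is zero for every $\delta\le\delta_0$. Suppose therefore that $D(Q)\le D_0$.

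By data processing, the divergence of each monitor's success indicator from its true law is at most $D_0$. This divergence tends to $\log(1/\lambda)$ as the success probability tends to zero. Hence every monitor has success probability at least some $p>0$ that depends only on $\lambda$ and $D_0$.

By Lemma 3, $\mathcal C(Q)$ contains the vector with all entries $R/T(Q)$, where

$$T(Q)\le T_M+\kappa_0\big(D(Q)/\theta+22\theta\big)\quad\text{for all }\theta\in(0,\tfrac12],\qquad \kappa_0=\frac e{p(1-\lambda)^2}.$$

Convexity gives $h_1(\tau)\le h_1(0)[1-\tau/\rho]^+$ for $\tau\ge0$. If $M\ge4\rho\kappa_0$, take $\theta=2\rho\kappa_0/M$. Since $T_M\ge M$, for $D(Q)\le2\rho$ we obtain

$$\begin{aligned}h_1(D(Q)/2)\,T(Q)&\le h_1(0)\Big(T_M+22\kappa_0\theta+D(Q)\Big(\frac{\kappa_0}{\theta}-\frac{T_M}{2\rho}\Big)\Big)\\&\le h_1(0)\Big(T_M+\frac{44\rho\kappa_0^2}{M}\Big).\end{aligned}$$

For $D(Q)>2\rho$, the left side is zero. The finitely many smaller values of $M$ are covered by taking $\theta=1/2$ and enlarging $\kappa_2$.

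Finally, $T(Q)$ is bounded on $\{D(Q)\le D_0\}$, and $h_1$ is Lipschitz. The strict inequality in (b) therefore implies (2) for small $\delta$, and Theorem 1(b) applies. ∎

**Proof of Corollaries 1 and 2.** We use the variational formula [23, Sec. 3.1]

$$\log\mathrm{sr}\big[P(s'|s)e^{g(s,s')}\big]=\max_{Q\in\mathcal Q}\big(\mathsf E_Qg-D(Q)\big).\tag{9}$$

For two monitors, the capacity region with feedback and a state known before transmission is given in [17], [18]. It consists of the nonnegative pairs $(r_1,r_2)$ such that, for each $j$, some $\alpha\in[0,1]^{\mathcal S}$ satisfies $r_j\le R\,\mathsf E_Q[\alpha_s\gamma_j]$ and $r_{\bar j}\le R\,\mathsf E_Q[(1-\alpha_s)\gamma_{\mathcal M}]$. This gives (3).

With one class per source, (3) reads

$$\max_Q\ \min_\alpha\ \max_{t\in[0,1]}\ \Big(\mathsf E_Q\big[tg_1+(1-t)g_2\big]-D(Q)\Big)\le0.$$

The expression is affine in $\alpha$, affine in $t$, and concave in $Q$. Two applications of the minimax theorem change the order to $\max_t\min_\alpha\max_Q$. Formula (9) then proves Corollary 1.

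For the additive channel, independent uniform inputs maximize all constraints of the multi-access capacity region simultaneously [24]. The region is therefore given by $\sum_{j\in J}r_j\le R\,\mathsf E_Q\gamma_J$ for all $J$. Also,

$$n\sum_{j\in J}h_j(\tau)=\max\Big\{0,\ \max_m\big(\log\Lambda_{J,m}-m\tau\big)\Big\}.$$

Substitute $\tau=D(Q)/2$, divide the constraint for $(J,m)$ by $m/2$, and apply (9). This proves Corollary 2. ∎

## V. Numerical Example

Consider a satellite that relays a separate process to each of $M$ ground stations. Each process has $n$ modes of modulus $a=1.8$, so its entropy is $0.848$ bits per mode. Packets are lost independently with probability $\lambda=0.3$. Thus $\lambda a^2=0.972$, close to the critical value of one. We report the critical value of $R$ in bits, for large $n$.

For one station, Corollary 2 gives $e^{2R}\ge(1-\lambda)a^2/(1-\lambda a^2)=81$, or $3.17$ bits.

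For two stations, product tilts suffice, by the first paragraph of the proof of Theorem 2. Corollary 1 and symmetry give the critical rate, in nats, as

$$\max_{Q_G}\ \Big[\log a-\tfrac12D(Q_G\|P_G)\Big]^+\left(\frac1{Q_G(1\in G)}+\frac1{Q_G(G\ne\emptyset)}\right).$$

Numerically, this is about $3.31$ bits. In the maximizing tilt, one station receives about $3.5\%$ of the packets, while the other behaves almost typically. For large $M$, Theorem 2 applies.

| Stations | Shannon requirement | Critical rate | Fixed division of the packet |
|---|---|---|---|
| $1$ | $1.21$ | $3.17$ | $3.17$ |
| $2$ | $2.14$ | $3.31$ | $6.34$ |
| large $M$ | about $0.848M+0.48$ | Shannon requirement $+\ \Theta(1/M)$ | $3.17M$ |

The second process adds only about $0.14$ bits to the critical rate, which is less than its own entropy. The rate reserved for one station's rare outages can also serve the other station.

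## VI. Conclusions

For independent sources, acknowledged Markov states, shared randomness, and long packets carrying proportionally many modes, mean-square trackability is determined up to its boundary by the Shannon capacity regions of the tilted networks. Inner and outer bounds on those regions therefore become sufficient and necessary conditions for state estimation. We applied this principle to private broadcast and to uncoordinated additive multiple access. Open questions include short packets, correlated sources, acknowledgments heard by only some nodes, and the optimal MSE inside the trackable region.

## VII. Appendix

The first lemma gives a fixed-rate quantizer for which incorrect symbols are no more harmful, up to a constant, than missing ones.

**Lemma 1.** *Let $\xi_{k+1}=B\xi_k+w_k$ in $\mathbb R^d$, where $\xi_0$ and the $w_k$ are zero-mean Gaussian with bounded covariances. Let $\beta>0$ and $\mathrm{sr}[B]<e^\beta$. For any alphabet of size at least $2e^{d\beta}$, there are a causal encoder emitting one symbol per slot, a decoder, and a constant $\kappa$ such that, for all $0\le p\le k$,*

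$$\mathsf E\max\|\xi_k-\hat\xi_k\|^2\le\kappa e^{2\beta(k-p)}.$$

*The maximum is over all decoder inputs of length between $p$ and $k$ whose first $p$ symbols are correct.*

*Proof:* Use the maximum norm. Choose $\beta_0\in(0,\beta)$ with $\mathrm{sr}[B]<e^{\beta_0}$, and choose $\sigma>2$ with $(\sigma-2)\beta>\sigma\beta_0$. For a large integer $L$, the numbers $b=e^{\beta_0L}$ and $g=\lfloor e^{\beta L}\rfloor$ satisfy

$$\|B^L\|\le b,\qquad g^{\sigma-2}\ge2^{2\sigma+1}b^\sigma.$$

In particular, $g\ge4b$.

The encoder keeps a center $c_i$ and a radius $u_i$, starting from $c_0=0$ and $u_0=1$. Put $e_i=\|\xi_{iL}-c_i\|$.

- If $e_i\le u_i$, it divides the cube of radius $u_i$ about $c_i$ into $g^d$ equal cubes and reports the one containing $\xi_{iL}$. It sets $c_{i+1}$ to $B^L$ times the center of that cube, and $u_{i+1}=\max\{1,u_i/2\}$.
- Otherwise it reports an overflow, and sets $c_{i+1}=B^Lc_i$ and $u_{i+1}=gu_i$.

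The $g^d+1$ possible reports fit in the $L$ symbols emitted from time $iL$ onward.

Let $\omega_i=\|\xi_{(i+1)L}-B^L\xi_{iL}\|$ and $V_i=u_i^2+4g^2e_i^\sigma u_i^{2-\sigma}$. In the first case, $e_{i+1}\le bu_i/g+\omega_i$, so

$$V_{i+1}\le1+\tfrac14u_i^2+2^{2\sigma-1}b^\sigma g^{2-\sigma}u_i^2+2^{\sigma+1}g^2\omega_i^\sigma.$$

In the second case, $e_{i+1}\le be_i+\omega_i$ and $g^2u_i^2\le V_i/4$, so

$$V_{i+1}\le\tfrac14V_i+2^{\sigma-1}b^\sigma g^{2-\sigma}V_i+2^{\sigma+1}g^2\omega_i^\sigma.$$

In both cases, $V_{i+1}\le V_i/2+1+2^{\sigma+1}g^2\omega_i^\sigma$. Thus $\sup_i\mathsf EV_i<\infty$. Since $\max\{e_i,u_i\}^2\le V_i$, both $e_i$ and $u_i$ have bounded second moments.

The decoder applies the same updates to the $i'$ complete reports in its input, treating invalid reports as overflows. It obtains a center $\hat c_{i'}$ and outputs $\hat\xi_k=B^{k-i'L}\hat c_{i'}$.

The first $i=\lfloor p/L\rfloor$ reports are correct. Whatever the next $l=i'-i$ reports are, each multiplies the decoder's radius by at most $g$. Hence

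$$\|\hat c_{i'}-B^{lL}c_i\|\le\sum_{t=0}^{l-1}b^{l-t}g^tu_i\le g^lu_i.$$

Since $\|B^t\|=O(e^{\beta t})$, it follows that, uniformly over these inputs,

$$\|\xi_k-\hat\xi_k\|\le\|\xi_k-B^{k-iL}\xi_{iL}\|+O\big(e^{\beta(k-iL)}\big)(e_i+u_i).$$

Both terms have root mean square $O(e^{\beta(k-iL)})$, and $iL>p-L$. ∎

The second lemma is a standard linear form of the tree codes of [22].

**Lemma 2.** *Let $b\ge3/\epsilon$ and $b'\le(1-2\epsilon)b$ be positive integers. There is a causal map from sequences of $b'$-bit symbols to sequences of $b$-bit symbols with the following property. If two inputs first differ at position $t_0$, then for every $t\ge1$ their outputs differ in more than $\epsilon t$ of the positions $t_0,\dots,t_0+t-1$.*

*Proof:* Map $(a_t)$ to $(\sum_{s\le t}H_{t-s}a_s)$ over $\mathbb F_2$, with independent uniform $b\times b'$ matrices $H_t$. By linearity and shift invariance, it suffices to consider a difference sequence with $a_0\ne0$. Its outputs are independent and uniform, since output $t$ contains the fresh term $H_ta_0$. A union bound shows that the property fails with probability at most

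$$\sum_{t\ge1}2^{b't}\,2^t\,2^{-b(1-\epsilon)t}\le\sum_{t\ge1}4^{-t}<1.\qquad∎$$

The last lemma gives a continuity estimate for the broadcast capacity whose constants do not depend on the number of monitors.

**Lemma 3.** *Let $P_G$ be as in the proof of Theorem 2. Consider memoryless erasures with any law $Q_G$ under which every monitor has success probability at least $p>0$. Then the capacity region contains the vector with all entries $R/T$, for some $T$ satisfying*

$$T\le T_M+\kappa_0\Big(\frac{D(Q_G\|P_G)}\theta+22\theta\Big)\quad\text{for all }\theta\in(0,\tfrac12],$$

*where $\kappa_0=e/(p(1-\lambda)^2)$.*

*Proof:* We describe a variant of the coding schemes of [15], [16], and then bound its duration by duality.

*The scheme.* Identify long packets with elements of a field of more than $M$ elements, at a vanishing loss of rate. A *token* is a linear form in the message packets, labeled by a pair $(i,J)$ with $i\in J\subseteq\mathcal M$. Monitor $i$ owns it. Initially, each message packet of monitor $i$ is a token with label $(i,\{i\})$. There is also a buffer, which an erasure code delivers to all monitors at the end, using $1/p+o(1)$ slots per entry.

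Let $\mathcal L_i$ be the span of the buffer, the forms received by monitor $i$, and the tokens it owns. We maintain two invariants: $\mathcal L_i$ never shrinks, and a token with label $(i,J)$ lies in $\mathcal L_j$ for all $j\in J$.

Given one token $v_i$ with label $(i,J)$ for each $i\in J$, choose $v=\sum_{i\in J}a_iv_i$ so that, for every $i\in J$, replacing $v_i$ by $v$ preserves $\mathcal L_i$. This is possible because $v\in\mathcal L_i$ always, and each $i$ excludes at most one proper subspace of coefficient vectors. The encoder has three operations:

1. Transmit $v$, and let $G$ be the set of monitors that receive it. Delete $v_i$ for $i\in J\cap G$. For $i\in J\setminus G$, replace $v_i$ by $v$, with label $(i,J\cup G)$.
2. Put $v$ in the buffer, and delete all the $v_i$.
3. Relabel a token from $(i,J')$ to $(i,J)$, where $i\in J\subset J'$.

Each operation preserves the invariants. The coefficients are determined by the acknowledgments, so all nodes know them. Once no tokens remain and the buffer has been delivered, every monitor can compute its message.

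Assign the three operations the costs $1$, $1/p$, and $0$. Consider nonnegative frequencies of these operations for which, at every label, consumption is at least expected production. Here production includes one new token at each label $(i,\{i\})$. Let $T$ be the minimum cost in this linear program, which is feasible by operation 2.

The rate $R/T$ is achievable. Work in rounds, introducing $N$ message packets per monitor in each. Perform the operations at $N$ times the optimal frequencies, rounded up, on the tokens present at the start of the round. Use zero forms where tokens are missing. By the law of large numbers, only $o(N)$ of the starting tokens remain unused, and these are sent to the buffer. After the last round, send the remaining $O(N)$ tokens to the buffer. As $N$ and then the number of rounds grow, the time used per message packet of each monitor tends to $T$.

*The dual.* By linear programming duality, $T=\sum_i\psi_{i,\{i\}}$ for some numbers $\psi_{i,J}\ge0$ that are nonincreasing in $J$ and satisfy

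$$\sum_{i\in J}\psi_{i,J}\le\frac1p,\qquad \sum_{i\in J}\psi_{i,J}-\mathsf E_{Q_G}\sum_{i\in J\setminus G}\psi_{i,J\cup G}\le1.\tag{10}$$

For real $u\ge0$, let $S_u$ be a random subset of $\mathcal M$ that omits each monitor independently with probability $\lambda^u$. Then $S_1$ has law $P_G$, and the union of independent copies of $S_u$ and $S_{u'}$ has the law of $S_{u+u'}$. Define the nonincreasing set functions

$$\phi(S)=\sum_{i\notin S}\psi_{i,S\cup\{i\}},\qquad\Gamma(G)=\sum_{t=0}^\infty\mathsf E\,\phi(S_t\cup G).$$

Telescoping gives $T=\phi(\emptyset)=\Gamma(\emptyset)-\mathsf E_{P_G}\Gamma$.

For $S\ne\mathcal M$, put $\nu(S)=\sum_{t\ge0}\mathsf P(S_t=S)$. This is finite and depends only on $|S|$. Multiply the second inequality in (10) by $\nu(J\setminus\{i\})$, which is the same for every $i\in J$, and sum over nonempty $J$. The left side becomes $\Gamma(\emptyset)-\mathsf E_{Q_G}\Gamma$. Grouping the right side by $j=\min J$ gives $\sum_j\sum_{t\ge0}\lambda^{jt}=T_M$. Therefore

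$$T\le T_M+\mathsf E_{Q_G}\Gamma-\mathsf E_{P_G}\Gamma.\tag{11}$$

*The tail of $\Gamma$.* We combine a sampling identity, as in [25], with the union argument of [26]. Counting each pair $(i,S)$ as $(i,S\cup\{i\})$ and using (10) gives, for $u>0$,

$$\mathsf E\,\phi(S_u)=\frac{\lambda^u}{1-\lambda^u}\,\mathsf E\sum_{i\in S_u}\psi_{i,S_u}\le\frac{\lambda^u}{p(1-\lambda^u)}.$$

For an integer $m\ge1$, we have $1-\lambda^{1/m}\ge(1-\lambda)/m$. Summing over $u=t+1/m$ gives

$$\mathsf E\,\Gamma(S_{1/m})\le\frac m{p(1-\lambda)^2}=\frac{m\kappa_0}e.$$

The set $S_1$ is distributed as the union of $m$ independent copies of $S_{1/m}$. Since $\Gamma$ is nonincreasing, Markov's inequality applied to each copy gives $P_G(\Gamma>m\kappa_0)\le e^{-m}$.

Thus, under $P_G$, the variable $X=\Gamma/\kappa_0$ is stochastically dominated by one plus a standard exponential variable. It follows that $\mathsf E_{P_G}[X^2e^{X/2}]\le26\sqrt e<44$. Taylor's theorem then gives

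$$\log\mathsf E_{P_G}e^{\theta X}\le\theta\,\mathsf E_{P_G}X+22\theta^2\qquad\text{for }\theta\in(0,\tfrac12].$$

By Jensen's inequality, $\theta\,\mathsf E_{Q_G}X\le D(Q_G\|P_G)+\log\mathsf E_{P_G}e^{\theta X}$. Substituting these bounds in (11) proves the lemma. ∎
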